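\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{The Critical Screening Size for Monitoring\\ Moving Violations of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential privacy of an evolving algorithm can be monitored by running it a few times in each period and pooling the evidence. This works when the same output event stays vulnerable. We ask how small the screenings can be when the vulnerable event may move with every modification. There is a critical number of runs per screening. From that number on, every persistent violation of a given size is eventually detected. Below it, an algorithm that is never private can produce a data stream with exactly the same law as one that is always private. We determine the critical number up to absolute constants for every number of outputs $k\ge2$, privacy level $0<\varepsilon\le1$ and violation size $0<\delta\le1/2$. As $\gamma=\delta/(e^\varepsilon-1)$ decreases, its order passes through
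\[
1+\sqrt k/\gamma,\qquad \sqrt{k/\gamma},\qquad k\log^2\frac{e}{k\gamma},\qquad k\log k\,\log\frac1\gamma,
\]
with transitions at $\gamma=1$, $1/k$ and $1/k^2$. As a by-product, we show that the Beigel--Reingold--Spielman sign representation of an intersection of $k$ majorities has the optimal dependence on $k$.
\end{abstract}

\section{Introduction}

Implementations of differential privacy (DP) \cite{DMNS} can fall short of the guarantees they claim. A black-box auditor looks for such failures by running an algorithm on two neighboring databases and comparing how often some event occurs \cite{StatDP,Sniper}. One audit of this kind may take millions of runs, which is a heavy price for software that is updated regularly.

Askin, Kutta and Dette \cite{AKD} proposed to spread the work over time. They model the software as a sequence of algorithms $A_1,A_2,\dots$, carry out a small screening with $n$ runs per database in each period, and aggregate the results. Their detector follows one event chosen in advance, or a panel of such events. In their theory the number of modifications is fixed and $n$ tends to infinity.

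The approach raises the question of how far time can substitute for samples. If one event remains vulnerable for good, the substitution is complete: $n=1$ is enough, provided the analyst waits. But a modification can also change \emph{which} event is vulnerable, for instance by relabeling outputs or by renewing a random seed that is wrongly reused within a period. Then every version of the algorithm can violate DP although no event looks suspicious on average. We therefore ask:
\begin{quote}
\emph{How many runs must a screening contain so that a persistent violation is eventually detected, however it moves?}
\end{quote}
We place no limit on the horizon, so the obstacle is not a shortage of data. Samples from different periods concern different algorithms, and some information can only be obtained from runs of the same version.

\subsection*{Main contributions}

We answer the question for algorithms with finitely many outputs. We obtain
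\begin{itemize}
\item[(i)] explicit monitors that need no choice of event, allow a modification in every period and control false alarms over an infinite horizon without asymptotics,
\item[(ii)] lower bounds that match their screening sizes up to absolute constants, with no logarithmic gap,
\item[(iii)] the order $k\log k\log s$ for the threshold degree of an intersection of $k\le s^{1/10}$ majorities on $s$ bits each, which extends Sherstov's tight bound for constant $k$ \cite{She09}.
\end{itemize}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} describes the monitor and states the results, and Section~\ref{sec:examples} works through examples. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:background}

We collect what is needed about privacy, monitoring and Chebyshev polynomials. Logarithms are natural unless a base is shown. We write $y_-=\max(-y,0)$, coordinatewise for vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and the degree of a polynomial is its total degree.

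\subsection{Differential privacy}

\begin{definition}
An algorithm $A$ is $\varepsilon$-DP if $\Prob(A(x)\in\mathcal E)\le e^\varepsilon\,\Prob(A(x')\in\mathcal E)$ for all neighboring databases $x,x'$ and all events $\mathcal E$.
\end{definition}

As in \cite{AKD}, the analyst fixes a pair $x,x'$. We take the outputs to lie in $[k]=\{1,\dots,k\}$, put $\lambda=e^\varepsilon>1$, and denote the laws of $A(x)$ and $A(x')$ by $P$ and $Q$. The size of the worst violation is
\[
\Delta(P,Q)=\max_{\mathcal E\subseteq[k]}\ \max\{P(\mathcal E)-\lambda Q(\mathcal E),\ Q(\mathcal E)-\lambda P(\mathcal E)\}.
\]
We call $(P,Q)$ \emph{private} if $\Delta=0$ and \emph{$\delta$-violating} if $\Delta\ge\delta$. Every private pair comes from an $\varepsilon$-DP algorithm, namely the one that samples from $P$ on $x$ and from $Q$ on all other databases.

It is convenient to work with the \emph{slack vectors}
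\begin{equation}\label{e:slack}
a=\frac{\lambda Q-P}{\lambda-1},\quad b=\frac{\lambda P-Q}{\lambda-1},\qquad\text{so that}\qquad
P=\frac{a+\lambda b}{1+\lambda},\quad Q=\frac{\lambda a+b}{1+\lambda}.
\end{equation}
For private pairs, this is the randomized-response decomposition of \cite{KOV}. The entries of $a$ sum to one, as do those of $b$. With
\[
\gamma=\frac{\delta}{\lambda-1},
\]
a pair is private if and only if $a,b\ge0$, and it is $\delta$-violating if and only if $\max\{\|a_-\|_1,\|b_-\|_1\}\ge\gamma$.

\subsection{Sequential monitoring}

In period $t$ the algorithm $A_t$ has output laws $(P_t,Q_t)$. A \emph{screening of size $n$} consists of $X_{1,t},\dots,X_{n,t}\sim P_t$ and $Y_{1,t},\dots,Y_{n,t}\sim Q_t$, where all draws in all periods are independent. A \emph{monitor} is a possibly randomized rule that decides after each period, from all screenings so far, whether to raise an alarm. It has \emph{level $\alpha$} if, for every sequence of private pairs, the probability that it ever raises an alarm is at most $\alpha$. Our null hypothesis is thus the ``no privacy violation over time'' condition of \cite{AKD}, imposed on all events and in both directions.

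\subsection{Chebyshev polynomials}

Let $T_d(\cos\theta)=\cos(d\theta)$. On $[-1,1]$ we have $|T_d|\le1$ and $|T_d'|\le d^2$, and for even $d$ we have $T_d\ge1$ outside this interval. All derivatives of $T_d$ are nonnegative on $[1,\infty)$, with $T_d'(1)=d^2$ and $T_d''(1)=d^2(d^2-1)/3$. For $d\ge2$ and $y\ge0$,
\begin{equation}\label{e:cheb}
T_d(1+2y)\ge1+2d^2y+\tfrac12d^4y^2,\qquad T_d(1+2y)\ge\tfrac12(1+2\sqrt y)^d .
\end{equation}
Finally, Lagrange interpolation at the Chebyshev extrema $t_0,\dots,t_D$ of the interval $[1/4,1/2]$ gives weights $c_j\ge0$ such that every polynomial $g$ of degree at most $D$ satisfies
\begin{equation}\label{e:extrap}
|g(1)|\le\sum_{j=0}^Dc_j|g(t_j)|,\qquad \sum_{j=0}^Dc_j=T_D(5)\le10^D .
\end{equation}

\section{Privacy monitoring for a moving violation}\label{sec:main}

\noindent\textbf{Overview}\quad Section~\ref{sec:method} reduces monitoring to finding a polynomial that separates private from violating pairs. Section~\ref{sec:theory} states that every successful monitor needs screenings large enough to estimate such a polynomial, and gives the size this requires.

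\subsection{Outline of the monitoring methodology}\label{sec:method}

\noindent\textbf{Scores}\quad We compress each screening into one number whose mean is positive wherever the violation is located. A \emph{score} with margin $\eta>0$ is a function $\phi:[k]^n\times[k]^n\to[-1,1]$ whose mean under $P^{\otimes n}\otimes Q^{\otimes n}$ is at most $0$ for all private pairs and at least $\eta$ for all $\delta$-violating pairs.

\medskip
\noindent\textbf{The aggregator}\quad Let $\phi_t$ be the score of the $t$-th screening. Following the idea of \cite{AKD}, we scan all windows that end at the current time $\tau$:
\begin{equation}\label{e:detector}
\widehat D(\tau)=\max_{1\le\ell\le\tau}\frac1{\sqrt\ell}\sum_{t=\tau-\ell+1}^{\tau}\phi_t,\qquad q_\tau=\sqrt{2\log(2\tau^3/\alpha)} .
\end{equation}
The threshold $q_\tau$ grows slowly so as to cover an infinite horizon.

\begin{algorithm}[ht]
\caption{Monitoring without a fixed event}\label{alg}
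\begin{algorithmic}[1]
\Require level $\alpha$, screening size $n$, score $\phi$
\For{$\tau=1,2,\dots$}
\State Run $A_\tau$ $n$ times on each of $x,x'$ and evaluate $\phi_\tau$
\If{$\widehat D(\tau)>q_\tau$}
\State raise an alarm and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Separating polynomials}\quad A polynomial $F(P,Q)$ is \emph{separating} if $F\ge0$ on all private pairs and $F<0$ on all $\delta$-violating pairs. If $\deg F\le n$, then $F$ has an unbiased estimator from one screening, because $P_{i_1}\cdots P_{i_r}Q_{j_1}\cdots Q_{j_l}$ is the probability that the first $r$ runs on $x$ return $i_1,\dots,i_r$ and the first $l$ runs on $x'$ return $j_1,\dots,j_l$. A negative multiple of this estimator is a score. Its margin is positive since the $\delta$-violating pairs form a compact set.

A simple candidate is built from the $2k$ entries $v_1,\dots,v_{2k}$ of $(a,b)$:
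\begin{equation}\label{e:Fcheb}
F=2k-\sum_{j=1}^{2k}T_d(1-2v_j).
\end{equation}
Appendix~\ref{app:upper} shows that it is separating for every even
\begin{equation}\label{e:dcheb}
d>\min\big\{\sqrt{2k/\gamma},\ \sqrt{8k}/\gamma\big\}.
\end{equation}
For $\gamma<1/k$ it is better to replace $T_d$ by a rational function and then clear denominators.

\subsection{Theoretical analysis}\label{sec:theory}

\noindent\textbf{Model specifications}\quad The sequence $(P_t,Q_t)_{t\ge1}$ is arbitrary. We only fix the range of the parameters.

\begin{assumption}\label{ass}
$k\ge2$, $\ 0<\varepsilon\le1\ $ and $\ 0<\delta\le1/2$.
\end{assumption}

\noindent\textbf{Main results}\quad The first theorem follows from a standard convexity argument and defines the quantity of interest.

\begin{theorem}\label{thm:dichotomy}
Under Assumption~\ref{ass} there is an integer $n^*=n^*(k,\varepsilon,\delta)\ge1$ with the following properties for every $\alpha\in(0,1)$.
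\begin{itemize}
\item[i)] If $n\ge n^*$, there is a score with some margin $\eta>0$, and Algorithm~\ref{alg} has level $\alpha$. If the $\ell$ periods ending at $\tau$ are all $\delta$-violating and $\ell\ge8\eta^{-2}\log(2\tau^3/\alpha)$, it raises an alarm by time $\tau$ with probability at least $1-e^{-\ell\eta^2/8}$. In particular, it raises an alarm almost surely if all periods from some time on are $\delta$-violating.
\item[ii)] If $n<n^*$, there are finitely supported distributions on the private pairs and on the $\delta$-violating pairs such that drawing $(P_t,Q_t)$ independently from either one gives the same law for the entire stream of screenings. Hence, for every monitor of level $\alpha$, some sequence that is $\delta$-violating in every period causes an alarm with probability at most $\alpha$.
\end{itemize}
\end{theorem}

Our main result determines this \emph{critical screening size}.

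\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with $\gamma=\delta/(e^\varepsilon-1)$,
\[
n^*(k,\varepsilon,\delta)\asymp
\begin{cases}
1+\sqrt k/\gamma, & \gamma\ge1,\\[2pt]
\sqrt{k/\gamma}, & 1/k\le\gamma\le1,\\[2pt]
k\log^2\!\big(e/(k\gamma)\big), & 1/k^2\le\gamma\le1/k,\\[2pt]
k\log k\,\log(1/\gamma), & \gamma\le1/k^2 .
\end{cases}
\]
\end{theorem}

For fixed $\varepsilon$ and $\delta$, unlimited time brings the screening size down to order $\sqrt k$ and no further. For fixed $k$ and $\varepsilon$, the critical size grows like $\log(1/\delta)$, far more slowly than the order $1/\delta^2$ needed to estimate a probability to accuracy $\delta$ in one screening. It is nevertheless unbounded. Even for a one-bit output, no fixed screening size exposes all persistent violations.

\medskip
\noindent\textbf{Idea of the lower bounds}\quad In slack coordinates, a separating polynomial leads to a polynomial $G$ that is nonnegative on an orthant and negative at points with enough negative mass. We construct a product measure that charges points outside the orthant, yet gives a nonnegative integral to every polynomial that is nonnegative on the orthant. We then reweight this measure by $|G|$. If $G$ has low degree, most of the reweighted mass lies on violating points. The integral of $G$ is then negative, which is a contradiction.

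\medskip
\noindent\textbf{Intersections of majorities}\quad The \emph{threshold degree} of a Boolean function is the least degree of a polynomial that is positive on its true inputs and negative on its false inputs. The construction of Beigel, Reingold and Spielman shows that the conjunction of $k\ge2$ majorities on $s$ bits each has threshold degree $O(k\log k\log s)$ \cite{BRS,KOS}. Our argument for the last regime of Theorem~\ref{thm:main} shows that all three factors are necessary.

\begin{corollary}\label{cor:maj}
For odd $s$ and $2\le k\le s^{1/10}$, the conjunction of $k$ majorities on disjoint blocks of $s$ bits has threshold degree $\asymp k\log k\log s$.
\end{corollary}

\section{Examples}\label{sec:examples}

\noindent\textbf{Finitely many modifications}\quad Let $n=1$. Run Algorithm~\ref{alg} at level $\alpha/(2k)$ with each of the statistics $(\ind\{X_{1,t}=i\}-\lambda\ind\{Y_{1,t}=i\})/\lambda$, $i\in[k]$, and with their counterparts in which $X$ and $Y$ are exchanged. If the algorithm has a final version and this version is not private, one of the $2k$ statistics eventually has a fixed positive mean, so an alarm follows almost surely. The lower bounds of Theorem~\ref{thm:main} are therefore caused entirely by the movement of the violation.

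\medskip
\noindent\textbf{A reused coin}\quad Suppose that an algorithm should output a fresh fair bit on either database. On $x'$ it does so, but on $x$ it returns a stored bit that is renewed once per period. Every version has $\Delta=1/2$, whatever the value of $\varepsilon$. With $n=1$, the analyst sees independent fair bits, exactly as for the correct algorithm. Theorem~\ref{thm:main} shows how far this kind of concealment extends to larger screenings.

\medskip
\noindent\textbf{Report Noisy Max and the Sparse Vector Technique}\quad The main experiments in \cite{AKD} use $\varepsilon=1$ and $n=750$. By \eqref{e:dcheb}, this size is at least critical whenever $\delta>2k(e-1)/750^2$. For an algorithm that reports one of five indices, that covers $\delta\ge3.1\cdot10^{-5}$. For variants of the Sparse Vector Technique that return a nonempty binary string of length at most ten, we have $k=2046$, and it covers $\delta\ge0.013$. These figures guarantee eventual detection and say nothing about its speed.

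\medskip
\noindent\textbf{Real-valued outputs}\quad Since $n^*\to\infty$ as $k\to\infty$, no screening size suffices for real-valued outputs under unrestricted modifications. If the analyst groups the outputs into $k$ fixed bins, our results apply to the binned algorithm.

\section{Related work}\label{sec:related}

The closest work is \cite{AKD}, from which we take the model of repeated screenings and the scan over windows. Its guarantees concern a given event and a fixed number of modifications, so they do not conflict with our lower bounds. The sequential auditors of Gonz\'alez et al.\ \cite{GDRR} and Kutta et al.\ \cite{KDWZ} adapt the number of runs to the strength of a violation, and their testing problems are posed for a fixed pair of output laws. For one-time audits, Gilbert and McMillan \cite{GM} study property testing of DP. Liu and Oh \cite{LO} obtain the minimax squared error $e^\varepsilon k/(n\log n)$ for estimating the size of a violation on a large alphabet. Shi, Wang and Ma \cite{SWM} characterize finite-sample testability through the VC dimension of the witnessing events. In these static problems, a lower bound needs two mixtures of sample laws that are close. Ours needs mixtures that are equal, since any difference would be exposed over time.

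\medskip
\noindent\textbf{Testing with changing distributions}\quad The role of convex hulls in composite testing goes back to Kraft and Le Cam \cite{Kraft}. See \cite{GJN} for nonstationary repeated observations and \cite{ZRW} for the effect of several observations on the existence of e-values. Theorem~\ref{thm:dichotomy} is an instance of this principle. Tian, Kong and Valiant \cite{TKV} recover a population of binomial parameters from small batches, and Garg et al.\ \cite{GPSV} test properties of the average of many distributions. Our null hypothesis constrains each distribution separately. Chebyshev estimators and moment matching are established tools for large alphabets \cite{WY}.

\medskip
\noindent\textbf{Sign representation}\quad Our upper bound for small $\gamma$ adapts Newman's rational functions \cite{Newman} and the clearing of denominators in \cite{BRS}. Minsky and Papert \cite{MP} showed that the intersection of two majorities has unbounded threshold degree. O'Donnell and Servedio \cite{OS} proved a nearly logarithmic bound, and Sherstov \cite{She09} proved the tight one, which we use for bounded $k$. Sherstov \cite{She14} also related $k$-fold disjunctions to one-sided rational approximation, up to logarithmic factors. We are not aware of an earlier lower bound for majorities that matches the factor $k\log k$. Confining a dual witness to inputs of small total weight is a central step in the work of Bun and Thaler \cite{BT} and of Sherstov and Wu \cite{SW}. Lemma~\ref{lem:shrink} serves a similar purpose here, without a logarithmic loss. Our witnesses exploit the fact, due to Stieltjes \cite{Stieltjes}, that the lognormal law is not determined by its moments.

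\section{Conclusion}\label{sec:conclusion}

When a violation can move, time substitutes for samples only down to a critical screening size, and we have determined that size up to absolute constants. The constants in our lower bounds are very small, and we have not tried to improve them. Nor have we optimized the margin $\eta$, so detection near the critical size may be extremely slow. The best delay for each $n\ge n^*$ remains open, as does the critical size when the null hypothesis is approximate DP.

\appendix
\section*{Appendix}

Let $d^*$ be the least degree of a separating polynomial. Both classes of pairs are nonempty, so $d^*\ge1$. Appendix~\ref{app:upper} bounds $d^*$ from above, and Appendix~\ref{app:dich} shows that $n^*\asymp d^*$. Appendices~\ref{app:lognormal} and~\ref{app:shrink} prepare the lower bounds, which are proved in Appendix~\ref{app:main}.

\section{Construction of separating polynomials}\label{app:upper}

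\begin{proposition}\label{prop:upper}
We have $d^*\le2+\min\{\sqrt{2k/\gamma},\sqrt{8k}/\gamma\}$. If $Z:=1/(k\gamma)\ge1$, then also
\begin{equation}\label{e:smallgamma}
d^*\lesssim k\,\log(eZ)\,\log(e\min\{k,Z\}).
\end{equation}
\end{proposition}

\begin{proof}
Consider \eqref{e:Fcheb} with $d\ge2$ even. For a private pair all $v_j$ lie in $[0,1]$, so $F\ge0$. For every real $v$, the facts in Section~\ref{sec:background} give
\[
T_d(1-2v)-1\ge-2+2d^2v_-\qquad\text{and}\qquad T_d(1-2v)-1\ge-2d^2v+\tfrac12d^4v_-^2 .
\]
A $\delta$-violating pair has $\sum_jv_j=2$ and $\sum_j(v_j)_-\ge\gamma$. Cauchy--Schwarz, applied to $a$ or to $b$, also gives $\sum_j(v_j)_-^2\ge\gamma^2/k$. Hence
\[
-F\ge\max\big\{-4k+2d^2\gamma,\ -4d^2+d^4\gamma^2/(2k)\big\},
\]
which is positive under \eqref{e:dcheb}. This proves the first bound.

For the second, put $M=\min\{k,Z\}$, $J=\lceil\log_4(2Z)\rceil$, $L=\lceil\log_2(12M+2)\rceil$ and $z_j=2^{-j}/k$. Define
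\[
U(z)=\prod_{j=0}^{J-1}(z^2+z_jz+z_j^2)^L,\qquad
\varrho(-z^2)=\frac12\Big(\frac{U(z)}{U(-z)}+\frac{U(-z)}{U(z)}\Big).
\]
The last expression is even in $z$, so $\varrho$ is a rational function of $v=-z^2$. Its numerator has degree $2JL$, and its denominator $\prod_j(v^2-z_j^2v+z_j^4)^L$ is positive on $\R$. If $v\ge0$, then $z$ is imaginary, $|U(z)|=|U(-z)|$, and so $|\varrho(v)|\le1$. If $z>0$, each ratio $(z^2+z_jz+z_j^2)/(z^2-z_jz+z_j^2)$ is at least $1$, and it is at least $7/3$ for $z\in[z_j/2,z_j]$. Since $4^{-J}k^{-2}\le\gamma/(2k)$, we obtain
\[
\varrho(-y)\ge1\quad(y>0),\qquad \varrho(-y)\ge2^{L-1}\ge6M\quad\big(\gamma/(2k)\le y\le k^{-2}\big).
\]
By \eqref{e:cheb}, $T_{kL}(1+2k^{-2})\ge\frac12 3^L\ge6M+1$. Convexity then gives $T_{kL}(1+2y)\ge6Mk^2y$ for $y\ge k^{-2}$.

Let $r(v)=\varrho(v)^2\,T_{kL}(1-2v)^2$. Then $r\ge0$ on $\R$ and $r\le1$ on $[0,1]$. Moreover,
\[
r(-y)\ge6M\max\{1,k^2y\}\ge6k\min\{1,y/\gamma\}\qquad\text{for }y\ge\gamma/(2k).
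\]
For a private pair, $\sum_jr(v_j)\le2k$. If $\|a_-\|_1\ge\gamma$, the entries of $a_-$ that are at least $\gamma/(2k)$ sum to at least $\gamma/2$, and so $\sum_jr(v_j)\ge3k$. The same holds for $b$. Let $B>0$ be the denominator of $r$, of degree $4JL$. Then
\[
\Big(2k-\sum_{j=1}^{2k}r(v_j)\Big)\prod_{j=1}^{2k}B(v_j)
\]
is a separating polynomial of degree at most $8kJL+2kL$.
\end{proof}

\section{Proof of Theorem \ref{thm:dichotomy}}\label{app:dich}

Let $n^*$ be the least $n$ for which a score exists. Scores then exist for all larger $n$, since runs can be discarded. Section~\ref{sec:method} produces a score for $n=d^*$. Conversely, the negative of the mean of a score is a separating polynomial of degree at most $2n$. Thus
\begin{equation}\label{e:nd}
d^*/2\le n^*\le d^*<\infty .
\end{equation}

\noindent\textbf{Part i)}\quad Along a private sequence, the $\phi_t$ are independent, lie in $[-1,1]$ and have nonpositive means. By Hoeffding's inequality, each of the $\tau$ terms in the maximum in \eqref{e:detector} exceeds $q_\tau$ with probability at most $\alpha/(2\tau^3)$. The probability of a false alarm is at most $\sum_\tau\alpha/(2\tau^2)<\alpha$. On a $\delta$-violating window as in the statement, the sum of the scores has mean at least $\ell\eta$, while $q_\tau\sqrt\ell\le\ell\eta/2$. By Hoeffding's inequality again, the sum fails to exceed $\ell\eta/2$ with probability at most $e^{-\ell\eta^2/8}$. Letting $\ell\to\infty$ with the start of the window fixed gives the last claim.

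\medskip
\noindent\textbf{Part ii)}\quad Consider the convex hulls of the laws $P^{\otimes n}\otimes Q^{\otimes n}$ over the private pairs and over the $\delta$-violating pairs. Both are compact subsets of a finite-dimensional space. If they were disjoint, a strictly separating linear functional would give a score after shifting and scaling. So for $n<n^*$ they share a point, which is a finite mixture of either kind. Drawing the pairs independently from either mixing distribution makes the screenings i.i.d.\ with this common law. A monitor of level $\alpha$ raises an alarm on this stream with probability at most $\alpha$. That probability is also an average over $\delta$-violating sequences, so it is at most $\alpha$ for at least one of them. \qed

\section{Polynomials under lognormal weights}\label{app:lognormal}

\noindent\textbf{Admissible measures}\quad Call a nonnegative measure $\sigma$ on $\R^j$ with finite moments \emph{admissible} if $\int f\,d\sigma\ge0$ for every real polynomial $f$ that is nonnegative on $[0,\infty)^j$. Products of admissible measures are admissible: integrating out one block of variables leaves a polynomial that is nonnegative on the orthant of the remaining ones.

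Given a base measure and a polynomial $G$ that is not almost everywhere zero, let $\Prob_G$ be the probability measure whose density with respect to the base measure is proportional to $|G|$, and let $\E_G$ be its expectation. If the base measure is admissible and $G\ge0$ on the orthant, then
\begin{equation}\label{e:half}
\Prob_G(G<0)\le1/2 .
\end{equation}
Both of our lower bounds work by contradicting \eqref{e:half}.

\medskip
\noindent\textbf{The weights}\quad In this section and the next, fix an integer $N\ge1$ and real numbers
\begin{equation}\label{e:params}
L\ge20,\qquad R\ge16,\qquad H\ge16N^2R,\qquad K=e^{\pi^2L/2}.
\end{equation}
Note that $K>e^{98}$. Let $\mu$ be the law of $e^\xi$ for $\xi\sim\mathcal N(0,1/L)$, and put
\[
w_+(r)=(1+r/H)^{-N},\qquad w_-(r)=(1+\sqrt{r/H})^{-2N}\qquad(r>0).
\]
For $r\le R$ we have $w_-(r)\ge\exp(-2N\sqrt{R/H})\ge1/2$. Define measures $\nu_+$ on $(0,\infty)$ and $\nu_-$ on $(-\infty,0)$ by
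\[
\int f\,d\nu_+=\int_0^\infty f(r)w_+(r)\,\mu(dr),\qquad
\int f\,d\nu_-=\frac1K\int_{e^{-2\pi}}^{RK^6}f(-r)w_-(r)\,\mu(dr).
\]
Write $\nu=\nu_++\nu_-$ and $\|f\|=\int|f|\,d\nu_+$.

\begin{lemma}\label{lem:lines}
Let $g$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, continuous up to each side of the slit, and bounded by a polynomial in $|z|$. Put $I_g(\theta)=\int|g(re^{i\theta})|\,\mu(dr)$. Then $e^{L\theta^2/2}I_g(\theta)$ is log-convex on $[-\pi,\pi]$.
\end{lemma}

\begin{proof}
Let $\tilde g(\zeta)=\sqrt{L/(2\pi)}\,g(e^\zeta)e^{-L\zeta^2/2}$, so that $\int_\R|\tilde g(t+i\theta)|\,dt=e^{L\theta^2/2}I_g(\theta)$. Given $\theta_1<\theta<\theta_2$, choose a measurable $\varsigma$ of modulus one with $\varsigma(t)\tilde g(t+i\theta)\ge0$. The function $\zeta\mapsto\int_\R\varsigma(t)\tilde g(t+\zeta)\,dt$ is bounded and continuous on the strip $\theta_1\le\operatorname{Im}\zeta\le\theta_2$, and holomorphic inside it. On each horizontal line its modulus is at most the $L^1$ norm of $\tilde g$ on that line, with equality at $\zeta=i\theta$. Hadamard's three-lines theorem gives the claim.
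\end{proof}

The next lemma holds for polynomials of any degree.

\begin{lemma}\label{lem:onevar}
\begin{itemize}
\item[(a)] Every complex polynomial $f$ satisfies $\int|f|\,d\nu_-\le\|f\|$. In particular, $\nu$ is admissible.
\item[(b)] Every complex polynomial $f$ satisfies $\sup_{|z|\le1/2}|f(z)|\le18K\|f\|$.
\item[(c)] With base measure $\nu$, every nonzero real polynomial $f(u)$ satisfies
\[
\Prob_f(u<0)\ge K^{-4}\big(1-4\,\Prob_f(u>R)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $W(z)=(1+\sqrt{z/H})^{-2N}$, with the principal square root. For $|\theta|\le\pi$ we have $w_-(r)\le|W(re^{i\theta})|\le w_+(r)$, with equality on the right at $\theta=\pm\pi$. The function $g(z)=f(-z)W(z)$ therefore has $I_g(\pm\pi)=\|f\|$. Lemma~\ref{lem:lines} gives $I_g\le K\|f\|$ on $[-\pi,\pi]$, and hence
\begin{equation}\label{e:rays}
\int|f(re^{i\theta})|\,w_-(r)\,\mu(dr)\le K\|f\|\qquad\text{for every }\theta .
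\end{equation}
Taking $\theta=\pi$ proves (a).

For (b), let $M(r)$ be the mean of $|f|$ on the circle $|z|=r$. As $|f|$ is subharmonic, $M$ is nondecreasing, and the Poisson formula gives $|f(z)|\le3M(1)$ for $|z|\le1/2$. Average \eqref{e:rays} over $\theta$ and keep only $r\in[1,e]$. Since $\mu([1,e])\ge1/3$ and $w_-\ge1/2$ there, we get $M(1)\le6K\|f\|$.

For (c), we may assume that $\|f\|=1$ and $\Prob_f(u>R)\le1/4$. By (a), $\int|f|\,d\nu\le2$, so $\int_0^R|f|\,d\nu_+\ge1/2$. Put
\[
V(z)=\frac{W(z)}{1+\sqrt{z/R}},\qquad g_1(z)=f(z)V(z),\qquad g_2(z)=f(-z)V(z).
\]
Since $V\ge1/4$ on $(0,R]$ and $w_+\le1$, we have $I_{g_1}(0)\ge1/8$. Also $I_{g_2}(\pi)\le\|f\|=1$. Because $f$ is real and $V(\bar z)=\overline{V(z)}$, we have $I_{g_1}(\pm\pi/2)=I_{g_2}(\pi/2)$. Apply Lemma~\ref{lem:lines} to $g_1$ on $[-\pi/2,\pi/2]$ and then to $g_2$ on $[0,\pi]$:
\[
\tfrac1{64}\le I_{g_1}(0)^2\le K^{1/2}I_{g_2}(\pi/2)^2\le K\,I_{g_2}(0)\,I_{g_2}(\pi).
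\]
Thus $\int|f(-r)|V(r)\,\mu(dr)\ge1/(64K)$.

We now discard the two ends of this integral. For $r>RK^6$ we have $V\le K^{-3}w_-$, so by \eqref{e:rays} this range contributes at most $K^{-2}$. The range $r<e^{-2\pi}$ has $\mu$-measure at most $e^{-2\pi^2L}=K^{-4}$, so by (b) it contributes at most $18K^{-3}\le K^{-2}$. The remaining range contributes at least $1/(64K)-2K^{-2}\ge K^{-2}$. As $V\le w_-$, it follows that $\int|f|\,d\nu_-\ge K^{-3}$, and $\Prob_f(u<0)\ge K^{-3}/2\ge K^{-4}$.
\end{proof}

\section{Preliminary results on reweighted product measures}\label{app:shrink}

The degree enters through the following lemma. It says that reweighting by a polynomial of low degree cannot make many coordinates large.

\begin{lemma}\label{lem:shrink}
Assume \eqref{e:params} with $N=2000D$. Let $G$ be a nonzero polynomial of degree at most $D$ in $m$ variables, and let the base measure be $\nu^{\otimes m}$ or $\nu_+^{\otimes m}$. Then
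\begin{align}
\E_G\,\#\{i:|u_i|>R\}&\le\frac{10D}{L\log R}+\frac m{1000},\label{e:count}\\
\E_G\sum_{i=1}^m\min\{|u_i|/H,1\}&\le0.03+\frac{8m}H .\label{e:mass}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma\in\{\nu,\nu_+\}$ be the one-dimensional factor, and let $\omega$ be its density with respect to $du/|u|$. Put $\chi(u)=\frac N{24}\min\{|u|/H,1\}$.

\medskip
\noindent\textbf{Decay of the density}\quad We claim that
\begin{equation}\label{e:decay}
\omega(\rho u)\le\tfrac1{100}\,|u|^{-L/2}e^{-8\chi(u)}\,\omega(u)\qquad(|u|\ge1,\ \rho\ge2).
\end{equation}
On each half-line, $\omega$ is nonincreasing in $|u|$ for $|u|\ge1$, so it suffices to take $\rho=2$. Doubling $u$ multiplies the lognormal factor by $|u|^{-L\log2}e^{-L(\log2)^2/2}\le|u|^{-L/2}/100$. With $y=|u|/H$ and $\bar y=\min\{y,1\}$,
\[
\min\bigg\{\frac{1+2y}{1+y},\ \Big(\frac{1+\sqrt{2y}}{1+\sqrt y}\Big)^2\bigg\}\ge1+(\sqrt2-1)\bar y\ge2^{\bar y/2}\ge e^{\bar y/3}.
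\]
So doubling multiplies $w_\pm$ by at most $e^{-N\bar y/3}=e^{-8\chi(u)}$. This proves \eqref{e:decay}.

\medskip
\noindent\textbf{Shrinking coordinates}\quad Suppose that a bounded function $\psi\ge0$ and a number $\beta\ge0$ satisfy
\begin{equation}\label{e:cond}
e^{-\psi(u)}\omega(u)+2\sinh(\psi(\rho u))\,\omega(\rho u)\le(1+\beta)\,\omega(u)\qquad(u\ne0,\ 2\le\rho\le4).
\end{equation}
We show that then
\begin{equation}\label{e:psi}
\E_G\sum_i\psi(u_i)\le D\log10+m\beta .
\end{equation}
Split $e^\psi\sigma=\sigma'+\sigma''$, where $\sigma'=e^{-\psi}\sigma$ and $\sigma''=2\sinh(\psi)\,\sigma$. Expand $(\sigma'+\sigma'')^{\otimes m}$ according to the set $I$ of coordinates that use $\sigma''$. For each $I$ and $u$, apply \eqref{e:extrap} to the polynomial $t\mapsto G(tu_I,u_{I^c})$. Summing over $I$ gives
\[
\int|G|\,d(e^\psi\sigma)^{\otimes m}\le\sum_{j=0}^Dc_j\int|G|\,d(\sigma'+\sigma''_{t_j})^{\otimes m},
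\]
where $\sigma''_t$ is the image of $\sigma''$ under $u\mapsto tu$. The density of $\sigma'+\sigma''_t$ with respect to $du/|u|$ is the left side of \eqref{e:cond} with $\rho=1/t$. Hence $\E_G\exp(\sum_i\psi(u_i))\le10^D(1+\beta)^m$, and Jensen's inequality gives \eqref{e:psi}.

\medskip
\noindent\textbf{Proof of \eqref{e:count}}\quad Take $\psi(u)=\frac L4(\log R)\,\ind\{|u|>R\}$. If $\psi(\rho u)\ne0$, then $|u|\ge R/4\ge\sqrt R$. By \eqref{e:decay}, the second term in \eqref{e:cond} is then at most $\omega(u)/100$. So \eqref{e:psi} holds with $\beta=1/100$. Dividing by $\frac L4\log R\ge10$ gives \eqref{e:count}.

\medskip
\noindent\textbf{Proof of \eqref{e:mass}}\quad Take $\psi(u)=\chi(u)\ind\{|u|>4\}$. For $|u|<1$, the second term in \eqref{e:cond} vanishes. For $|u|\ge1$, write $\chi=\chi(u)$ and use $\psi(\rho u)\le4\chi$, the inequality $\sinh z\le ze^z$ for $z\ge0$, and \eqref{e:decay}. The second term is at most
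\[
\tfrac{8}{100}\,\chi e^{-4\chi}\omega(u)\le\chi e^{-\chi}\omega(u)\le(1-e^{-\chi})\,\omega(u).
\]
The left side of \eqref{e:cond} is thus at most $\omega(u)$ for $|u|>4$, and at most $(1+\chi(4))\omega(u)$ for $1\le|u|\le4$. So \eqref{e:psi} holds with $\beta=N/(6H)$. Now use $\min\{|u|/H,1\}\le24\psi(u)/N+4/H$ and $24\log(10)/2000<0.03$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Large violations}

\begin{proposition}\label{prop:large}
Under Assumption~\ref{ass}, $\ d^*\gtrsim\min\{k,\sqrt{k/\gamma},\sqrt k/\gamma\}$.
\end{proposition}

\begin{proof}
For $k=2$ this follows from $d^*\ge1$. Otherwise let $m=\lfloor(k-1)/2\rfloor\ge k/4$. Suppose that a separating polynomial $F$ has degree $D\le c\min\{m,\sqrt{m/\gamma},\sqrt m/\gamma\}$, where $c$ is a small absolute constant. In \eqref{e:params} take $L=20$, $R=16$, $N=2000D$ and $H=256N^2$. Put
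\[
\kappa=\frac{\lambda-1}{\lambda+1},\qquad h=\frac{4\delta H}{\kappa m}\le\frac{15\gamma H}m,\qquad p=8(18Kh)^2 .
\]
Here $K$ is an absolute constant and $H\asymp D^2$, so $p\lesssim\gamma^2D^4/m^2$. For small enough $c$ we therefore have
\begin{equation}\label{e:small}
D\le m/200,\qquad h\le1/2,\qquad p\le1/100,\qquad pm\le H/500 .
\end{equation}

\noindent\textbf{A family of algorithms}\quad Label $2m+1$ of the outputs by $-m,\dots,m$, and give any other output probability zero. For $m$ blocks $(u_i,u_i')\in\R^2$, define the weights $\tilde P_0=\tilde Q_0=H$ and
\[
\tilde P_i=\tilde Q_{-i}=\kappa h+\frac{u_i+\lambda u_i'}{1+\lambda},\qquad
\tilde Q_i=\tilde P_{-i}=\kappa h+\frac{\lambda u_i+u_i'}{1+\lambda}\qquad(1\le i\le m).
\]
Both weight vectors sum to $\Sigma=H+8\delta H+\sum_i(u_i+u_i')$. The function $G=\Sigma^DF(\tilde P/\Sigma,\tilde Q/\Sigma)$ is a polynomial of degree at most $D$ in the blocks. If all coordinates are nonnegative, the normalized pair is private, so $G\ge0$ on the orthant.

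Now let each block either equal $\pm(h,-h)$ or lie in $(0,\infty)^2$, and let $I$ index the blocks of the second kind. All weights are then nonnegative. Each block outside $I$ produces one output with $\tilde Q=0$ and $\tilde P=2\kappa h=8\delta H/m$. If
\begin{equation}\label{e:goodevent}
|I|\le m/4\qquad\text{and}\qquad\sum_{i\in I}(u_i+u_i')\le H,
\end{equation}
then $\Delta\ge6\delta/(2+8\delta)\ge\delta$, and so $G<0$.

\medskip
\noindent\textbf{An admissible measure}\quad Let $\sigma_0$ be the uniform distribution on $\{\pm(h,-h)\}$, let $\sigma_1=\nu_+\otimes\nu_+$, and let $\sigma=\sigma_0+p\sigma_1$. Consider a polynomial $f\ge0$ on $[0,\infty)^2$. Applying Lemma~\ref{lem:onevar}(b) in each variable gives $|f|\le C_f:=(18K)^2\int f\,d\sigma_1$ on the complex bidisc of radius $1/2$. The function
\[
z\mapsto\tfrac12\big(f(z,-z)+f(-z,z)\big)-f(0,0)
\]
vanishes to second order at $0$ and is bounded by $2C_f$ for $|z|\le1/2$. By the Schwarz lemma, its modulus at $h$ is at most $8h^2C_f=p\int f\,d\sigma_1$. Hence $\int f\,d\sigma\ge f(0,0)\ge0$, and $\sigma$ is admissible. We use $\sigma^{\otimes m}$ as the base measure. The law $\Prob_G$ is well defined because $G<0$ when $I=\emptyset$.

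\medskip
\noindent\textbf{The size of $I$}\quad Given a configuration $u$ of blocks and $t\in[0,1]$, form $u^{(t)}$ as follows. Independently, keep each block in $I$ with probability $t$, and otherwise redraw it from $\sigma_0$. Every monomial of $G$ involves at most $D$ blocks, so $\E\,G(u^{(t)})$ is a polynomial in $t$ of degree at most $D$. Its value at $t=1$ is $G(u)$.

Since $\sigma_1$ has mass at most one, for $t\le1/2$ this operation maps the one-block measure $\sigma_0+2p\sigma_1$ to a measure bounded by $(1+2p)\sigma$. Integrating \eqref{e:extrap} against $(\sigma_0+2p\sigma_1)^{\otimes m}=2^{|I|}\sigma^{\otimes m}$ therefore gives $\E_G2^{|I|}\le10^De^{2pm}$. By Jensen's inequality and \eqref{e:small},
\[
\E_G|I|\le4D+3pm\le m/20 .
\]
So the first condition in \eqref{e:goodevent} fails with probability at most $1/5$.

\medskip
\noindent\textbf{The mass in $I$}\quad Condition on $I$ and on the blocks outside $I$. The remaining $2|I|$ coordinates follow $\nu_+^{\otimes2|I|}$, reweighted by the modulus of a polynomial of degree at most $D$. Applying \eqref{e:mass} and averaging gives
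\[
\E_G\sum_{i\in I}\big(\min\{u_i/H,1\}+\min\{u_i'/H,1\}\big)\le0.03+\frac{16(4D+3pm)}H\le\frac15 .
\]
By Markov's inequality, the second condition in \eqref{e:goodevent} also fails with probability at most $1/5$. Thus $\Prob_G(G<0)\ge3/5$, contradicting \eqref{e:half}.
\end{proof}

\subsection{Small violations}

Let $Z_0=e^{240\pi^2}$.

\begin{proposition}\label{prop:small}
Let $m\ge Z_0$ and $Z:=1/(m\gamma)\ge Z_0$. Let $F$ be a real polynomial on $\R^m$ such that, for all $y$ with $\|y\|_1\le1$ and $\min_iy_i\ge-1/(6m)$,
\[
F(y)\ge0\ \text{ if }y\ge0,\qquad F(y)<0\ \text{ if }\|y_-\|_1\ge\gamma .
\]
Then $\deg F\gtrsim m\,\log Z\,\log\min\{m,Z\}$.
\end{proposition}

\begin{proof}
Both conditions are met by some $y$, so $D:=\deg F\ge1$. Put
\[
K=\min\{m,Z\}^{1/24},\quad L=\frac{2\log K}{\pi^2},\quad R=\sqrt Z,\quad N=2000D,\quad H=\frac m{K^5\gamma}=\frac{m^2Z}{K^5}.
\]
It suffices to derive a contradiction from $D\le mL\log R/1000$. Under this hypothesis $N\le m\log^2(Z)/100$, so
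\[
16N^2R\le m^2Z^{1/2}\log^4Z\le m^2Z^{3/4}\le H .
\]
Also $L\ge20$ and $R\ge16$, so \eqref{e:params} holds. Define
\[
G(u)=\Big(H+\sum_iu_i\Big)^DF\Big(\frac u{H+\sum_iu_i}\Big).
\]
This is a nonzero polynomial of degree at most $D$, and it is nonnegative on the orthant. We use the admissible base measure $\nu^{\otimes m}$.

\medskip
\noindent\textbf{Many coordinates are negative}\quad Let $S$ be the number of negative coordinates, and let $S_{-i}$ be the same count with coordinate $i$ left out. Put $j=\lceil m/(10K^4)\rceil\le m/(5K^4)$. Under $\Prob_G$, the conditional law of $u_i$ given the other coordinates is almost surely of the form $\Prob_f$ in Lemma~\ref{lem:onevar}(c). Multiply that inequality by $\ind\{S_{-i}<j\}$, take expectations, and use $S_{-i}\le S$. This yields
\[
\Prob_G(u_i<0,\ S_{-i}<j)\ge K^{-4}\big(\Prob_G(S<j)-4\,\Prob_G(u_i>R)\big).
\]
The left sides sum over $i$ to $\E_G[S\,\ind\{S\le j\}]\le j$. By \eqref{e:count}, $\sum_i\Prob_G(u_i>R)\le0.011m$. Therefore
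\[
\Prob_G(S<j)\le jK^4/m+0.044\le0.3 .
\]

\noindent\textbf{The total mass is small}\quad Since $H\ge400m$, \eqref{e:mass} and Markov's inequality give
\[
\Prob_G(\|u\|_1>H/2)\le2(0.03+0.02)=0.1 .
\]

\noindent\textbf{The contradiction}\quad With probability at least $0.6$, we have both $S\ge j$ and $\|u\|_1\le H/2$. On this event put $y=u/(H+\sum_iu_i)$, where the denominator lies in $[H/2,3H/2]$. Every negative $u_i$ lies in $[-RK^6,-e^{-2\pi}]$. Hence $\|y\|_1\le1$,
\[
\min_iy_i\ge-\frac{2RK^6}H=-\frac{2K^{11}}{m^2\sqrt Z}\ge-\frac1{6m},\qquad
\|y_-\|_1\ge\frac{2e^{-2\pi}j}{3H}\ge\frac{Ke^{-2\pi}}{15}\,\gamma\ge\gamma .
\]
So $G<0$ on this event, contradicting \eqref{e:half}.
\end{proof}

\subsection{Last step}

By \eqref{e:nd}, it suffices to prove Theorem~\ref{thm:main} with $d^*$ in place of $n^*$. For $\gamma\ge1/k$, this follows from Propositions~\ref{prop:upper} and~\ref{prop:large} together with $d^*\ge1$.

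Now let $\gamma\le1/k$ and $Z=1/(k\gamma)$. In its respective range, each of the last two expressions in Theorem~\ref{thm:main} has the order of the right side of \eqref{e:smallgamma}. It remains to prove the reverse of \eqref{e:smallgamma}, and we distinguish three cases.

\medskip
\noindent\textbf{Case $Z<Z_0$}\quad The required bound is $d^*\gtrsim k$, which is Proposition~\ref{prop:large}.

\medskip
\noindent\textbf{Case $Z\ge Z_0$ and $k-1\ge Z_0$}\quad Put $m=k-1$. Define $(P,Q)$ by \eqref{e:slack} from
\[
a=\Big(y_1,\dots,y_m,1-\sum_iy_i\Big),\qquad b=(1/k,\dots,1/k).
\]
If $\|y\|_1\le1$ and $\min_iy_i\ge-1/(6m)$, then $P$ and $Q$ are probability vectors, because $\lambda/(6m)\le1/k$. They depend affinely on $y$. A separating polynomial thus gives a polynomial in $y$, of no larger degree, that satisfies the hypotheses of Proposition~\ref{prop:small}. As $1/(m\gamma)\ge Z$, the required bound follows.

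\medskip
\noindent\textbf{Case $Z\ge Z_0$ and $k-1<Z_0$}\quad The required bound is $d^*\gtrsim\log(1/\gamma)$. We use Sherstov's theorem \cite[Theorem 1.10]{She09}: \emph{the conjunction of two majorities on disjoint blocks of $s$ bits has threshold degree $\Omega(\log s)$.}

Let $s$ be the largest odd integer not exceeding $1/(4\gamma)$. For two blocks of $s$ bits in $\{-1,1\}$, let $y_i$ be the sum of block $i$ divided by $4s$, so that $\gamma\le|y_i|\le1/4$. Put
\[
a=(y_1,1-y_1,0,\dots,0),\qquad b=(1-y_2,y_2,0,\dots,0).
\]
Since $\lambda<3$, \eqref{e:slack} defines probability vectors. The pair is private if both block sums are positive, and $\delta$-violating otherwise. After adding a small positive constant, a separating polynomial therefore sign-represents the conjunction of the two majorities. Hence $d^*\gtrsim\log s\gtrsim\log(1/\gamma)$. \qed

\section{Proof of Corollary \ref{cor:maj}}

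The upper bound is the result of \cite{BRS,KOS} quoted in Section~\ref{sec:theory}. If $k$ is below any fixed constant, the lower bound follows from Sherstov's theorem by setting all but two blocks to true. So we may assume that $k$, and with it $s$, exceeds a large absolute constant.

Let $f$ be a multilinear polynomial of degree $D$ on $\{-1,1\}^{ks}$ that is positive when all block sums are positive and negative otherwise. If $D>s^{1/5}$ we are done, since $k\log k\log s\lesssim s^{1/5}$. Otherwise put $\gamma=s^{-1/5}$. For $y\in[-1,1]^k$, draw all bits independently, giving those in block $i$ the mean $\frac14(y_i+\frac\gamma{2k})$. Then $F(y)=\E f$ is a polynomial in $y$ of degree at most $D$.

If $y\ge0$, all means are at least $\gamma/(8k)$, and we let $\mathcal B=\{f<0\}$. If $\|y_-\|_1\ge\gamma$, some block has mean at most $-\gamma/(8k)$, and we let $\mathcal B=\{f>0\}$. In both cases Hoeffding's inequality gives
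\[
\Prob(\mathcal B)\le k\exp\big(-s\gamma^2/(128k^2)\big)\le k\exp(-s^{2/5}/128).
\]
We use a standard consequence of hypercontractivity \cite[Chapter 10]{OD}: \emph{there is an absolute constant $C$ such that $(\E f^2)^{1/2}\le C^D\,\E|f|$ for every polynomial $f$ of degree at most $D$ in independent bits that take each value with probability at least $1/4$.} By Cauchy--Schwarz, and because $D\le s^{1/5}$ and $s$ is large,
\[
\E[|f|\,\ind_{\mathcal B}]\le C^D\sqrt{\Prob(\mathcal B)}\ \E|f|<\tfrac12\E|f| .
\]
So $F(y)>0$ in the first case and $F(y)<0$ in the second. Proposition~\ref{prop:small} applies with $m=k$ and $Z=s^{1/5}/k\ge s^{1/10}\ge k$, and it gives $D\gtrsim k\log k\log s$. \qed

\end{document}
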